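# Instrumental variables system identification down to the error floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear system, linear in its parameters, is sampled $n$ times at period $h$ through independent noise of unknown distribution. The $L^q$ error bound of Kuang and Lin for this problem stays above $\sqrt h$ however long the record is. We construct an instrumental variables (IV) estimator that improves their bound at every horizon and whose error falls to $O(h)$ for Lipschitz features. With $s$ bounded derivatives and a smooth enough signal, the error falls to $O(h^s)$. These rates are minimax optimal for systems with measured inputs. For systems without inputs we determine the optimal rates up to logarithmic factors. The floor cannot be removed: at every fixed $h$, two different parameters of a smooth, persistently excited system can produce the same law for the entire infinite record.

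## 1. Introduction

A sensor's sampling rate is usually fixed by its hardware, while the experiment can be made as long as one likes. It is therefore natural to ask how accurately a long record determines a model of the dynamics. We study models that are nonlinear in the measured signal and linear in an unknown parameter. Least squares is biased for such models, because measurement noise enters the regressors.

Kuang and Lin (2025b) reduce this bias by building instruments from half of the samples. For Lipschitz features, subgaussian noise, and a signal with $p$ bounded derivatives, their Theorem 10 and Corollary 2 give

$$
\|\hat\theta-\theta_0\|_q\lesssim h^{(p-d)/(2p+1)}+\big(nh^{2p/(2p+1)}\big)^{-1/2}, \tag{1}
$$

with $d=0$ in discrete time and $d=1$ in continuous time. We call the part of the error that survives as $n\to\infty$ the *floor*. In (1) its exponent is below $1/2$. Given three derivatives of the features and the noise covariance, the corrections of Kuang and Lin (2025a) leave a floor with exponent below $3/2$.

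Other positive results concern different regimes. On a fixed horizon, smooth differential equations can be estimated at rate $n^{-1/2}$ (Gugushvili and Klaassen, 2012; Dattner and Klaassen, 2015). Weak-form methods (Shinbrot, 1957) have been analyzed as $h\to0$ (Messenger and Bortz, 2022), recently with instruments for stochastic systems (Ruzayqat et al., 2026). Maximum likelihood can be consistent when the noise law is modeled (McGoff et al., 2015), although recovering the trajectory itself can be impossible (Lalley and Nobel, 2006).

The closest precedent for our rates is static. From $t$ tosses of each of $N$ coins, the distribution of their biases can be learned to Wasserstein accuracy $1/t$ when $t\lesssim\log N$, and $1/\sqrt{t\log N}$ for a range of larger $t$ (Tian et al., 2017; Vinayak et al., 2019). Our setting differs in two ways. The signal moves, so no quantity is measured twice. It also obeys a deterministic law, so a lower bound cannot draw its values independently.

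### Contributions

For features that depend on the undifferentiated signal, the upper bounds compare as follows.

| Result | Error at finite $n$ | Floor |
|---|---|---|
| Kuang and Lin (2025b) | (1) | $h^{(p-d)/(2p+1)}$ |
| Theorem 1 | $h\vee h^{p/(2p+1)}(\log n)^{-(p+1)/(2p+1)}$ | $h$ |
| Theorem 3 (differential equations) | $h\vee\sqrt{h/\log(nh)}$ | $h$ |

Theorem 2 lowers the floor to $h^s$ for smoother features. All three theorems need only $q$ moments of the noise, and they cover equations of higher order. Theorems 4 and 5 give the lower bounds.

### Outline

The model is in §3, the estimators and upper bounds are in §4, and the lower bounds are in §5. The appendices contain the proofs.

## 2. Notation and conventions

The symbols $\vee$ and $\wedge$ denote maximum and minimum. Norms are Euclidean or operator norms, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. We take $q\ge2$; smaller $q$ follows by monotonicity. Constants $c,C,h_0>0$ depend only on the dimensions and on the numbers $p,s,R$ introduced below.

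Independent centered real variables satisfy (Rio, 2009)

$$
\Big\|\sum_iX_i\Big\|_q^2\le(q-1)\sum_i\|X_i\|_q^2. \tag{2}
$$

We apply (2) to vectors and matrices entrywise.

## 3. Problem statement

We observe $z_i=y(ih)+\epsilon_i\in\mathbb R^{\mathsf d_y}$ for $1\le i\le n$, over a horizon $T=nh\ge3$. The signal is deterministic and obeys

$$
\mathcal Hy(t)=\theta_0^\intercal\phi(t,\mathcal Gy(t)),\qquad 0\le t\le T_0:=T-\tau, \tag{3}
$$

where

$$
\mathcal Hy(t)=Hy^{(d)}(t+\tau),\qquad \mathcal Gy=(y,y',\dots,y^{(g)}).
$$

The feature map $\phi$, the matrix $H$ with $\|H\|\le1$, and the shift $\tau\in[0,T/2]$ are known. We distinguish three kinds of system.

- *Discrete time:* $H=I$, $d=g=0$, $\tau>0$.
- *Continuous time:* $H=I$, $\tau=0$, $d=g+1$.
- *Driven:* $H$ selects some coordinates of $y$, and the others are inputs measured with noise.

The first two are the cases of Kuang and Lin (2025b), and we call them *closed*. Write $\phi^\star(t)=\phi(t,\mathcal Gy(t))$. Fix a known $R\ge1$ and an integer $p\ge2$ with $p>d\vee g$.

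**Assumption 1.** The map $\phi$ is $R$-Lipschitz in $(t,x)$.

**Assumption 2.** The signal is $C^p$. The norms of $y,y',\dots,y^{(p)}$, $\phi^\star$ and $\theta_0$ are at most $R$.

**Assumption 3.** The $\epsilon_i$ are independent and centered, with $\|\epsilon_i\|_2\le R$. Their laws are unknown and may differ. We put $K_q=1+\sup_i\|\epsilon_i\|_q$.

**Assumption 4.** The features are persistently exciting: $T_0^{-1}\int_0^{T_0}\phi^\star\phi^{\star\intercal}dt\succeq R^{-1}I$.

For an integer $s\ge2$, call $\phi$ *$s$-smooth* if, in addition, its $x$-derivatives of orders $1,\dots,s$ are bounded by $R$. By *1-smooth* we mean Assumption 1 alone.

**Problem.** Find the smallest worst-case value of $\|\hat\theta-\theta_0\|_q$ as a function of $(n,h)$, and its limit as $n\to\infty$.

**Remark (Comparison of hypotheses).** Assumption 3 is weaker than the subgaussian hypothesis behind (1), and Assumption 4 is the noise-free form of its excitation condition. We require two more kinds of uniformity: bounds on the lower derivatives of $y$, and a Lipschitz bound in $t$.

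The second cannot simply be dropped. Take $\dot y=\theta\cos\omega t$, $y(0)=0$, $T=3$, $\omega=n^{1/(2p)}$ and standard Gaussian noise. The values $\theta=0$ and $\theta=\omega^{1-p}$ give laws at Kullback–Leibler divergence at most $1/2$. This forces an error of order $n^{-(p-1)/(2p)}$, which exceeds the bound of Theorem 1.

## 4. Design of the estimator

We borrow two operators from Kuang and Lin (2025b) and extend their sample split.

**Definition 1 (Regularization operators).** The matrix $[A]_{\vee\lambda}$ is obtained from a singular value decomposition of $A$ by raising every singular value below $\lambda$ to $\lambda$. For $B>0$, let $\rho_B(v)=v/(1+\|v\|/B)$.

The map $\rho_B$ is 1-Lipschitz and bounded by $B$, and $\|\rho_B(v)-v\|\le\|v\|^2/B$.

**Definition 2 (Split interpolants).** Divide the sample indices into residue classes modulo $\kappa$, where $\kappa=3$ unless stated otherwise. Divide time into cells $((i-1)h',ih']$ of length $h'=\kappa ph$. On each complete cell, let $\tilde z^c$ be the polynomial of degree less than $p$ through the cell's $p$ samples of class $c$.

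Values from different cells or classes are independent. Lagrange interpolation gives

$$
\|\mathbb E\tilde z^c(t)-y(t)\|\le Ch'^p,\qquad \|\tilde z^c(t)-\mathbb E\tilde z^c(t)\|_q\le CK_q. \tag{4}
$$

Fix a small constant $\ell$ and a smooth probability density $\psi$ supported in $(0,\ell)$. Put $\psi_j(t)=\psi(t-(j-1)\ell)$ for $1\le j\le n':=\lfloor T_0/\ell\rfloor-1$. Appendix B constructs a linear estimate $\tilde x(t)$ of $\mathcal Gy(t)$ from class 0, and a debiased estimate $\hat\phi(t)$ of $\phi^\star(t)$ from classes 1 and 2. Define

$$
Y_j=(-1)^d\!\int\psi_j^{(d)}(t)H\tilde z^1(t+\tau)\,dt,\qquad
X_j=\int\psi_j\hat\phi\,dt,\qquad
Z_j=\int\psi_j(t)\,\rho_1\big(\phi(t,\tilde x(t))\big)\,dt .
$$

With $\lambda=1/(4R(1+R))$, the estimator is

$$
\hat\theta=\Big[\frac1{n'}\sum_jZ_jX_j^\intercal\Big]_{\vee\lambda}^{-1}\ \frac1{n'}\sum_jZ_jY_j^\intercal. \tag{5}
$$

**Theorem 1.** Let Assumptions 1–4 hold and $h\le h_0$. Put $\alpha=(p-g)/(2p+1)$ and $\Lambda=(\log n)\wedge h^{-1}$. For every $q\ge2$,

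$$
\|\hat\theta-\theta_0\|_q\le CqK_q\,\delta,\qquad 
\delta:=\frac{(h\Lambda)^\alpha}{\Lambda}=h\vee\frac{h^\alpha}{(\log n)^{1-\alpha}}.
$$

For $g=0$, the ratio of $\delta$ to the first term of (1) tends to zero as $h\to0$, uniformly in $n$. The second term of (1) has disappeared. The estimator does not depend on $q$.

**Theorem 2 (Smooth features).** Suppose also that $\phi$ is $s$-smooth with $2\le s<p-g$, and that $K_q$ is bounded. With the filters of Appendix D, the estimator (5) satisfies

$$
\limsup_{n\to\infty}\|\hat\theta-\theta_0\|_q\le Ch^s
$$

at each fixed $h\le h_0$, uniformly over these systems.

A differential equation constrains the signal more than smoothness does. A minimum-distance estimator can exploit this.

**Theorem 3 (Continuous time).** Let a closed continuous-time system satisfy Assumptions 1–4, and let $h\le h_0$. Put $\Lambda'=(\log T)\wedge h^{-1}$. For every $q\ge2$, the estimator of Appendix E satisfies

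$$
\|\hat\theta-\theta_0\|_q\le CqK_q\,\delta',\qquad \delta':=\sqrt{h/\Lambda'}=h\vee\sqrt{h/\log T}.
$$

We now explain the parts of the construction.

**Why $\psi$?** Integration by parts moves the derivative in $\mathcal H$ off the data. This is the classical weak form, and it removes $d$ from the rate.

**Why products?** An instrument removes the correlation between two noisy factors. It does not remove the bias created when noise passes through $\phi$. A product of independent measurements, however, is unbiased for the product of their means under every noise law. We use such products to estimate $e^{\mathrm i\omega^\intercal x}$, and recover $\phi(t,x)$ by Fourier inversion. A unit of time supplies about $1/h$ factors. This allows frequencies up to about $1/h$, and hence resolution $h$.

**Why levels?** High frequencies require many samples, and therefore a long window over which the signal moves. We write $x=\mathcal Gy(t)$ as a coarse estimate plus corrections from shorter and shorter windows, and exponentiate each term separately. Short windows hold few samples, but their corrections are small and need few factors.

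**Definition 3 (Debiasing kernel).** Put $\eta=1/60$. For $b,u\in\mathbb C^m$, let

$$
P(b)=\sum_{l=0}^m\frac{m^l}{l!}\binom ml^{-1}\sum_{|S|=l}\ \prod_{r\in S}b_r,\qquad 
Q(u)=\frac{P(\eta\mathbf 1+u)}{P(\eta\mathbf 1)}.
$$

Take numbers $\Delta,B>0$ and random vectors $\xi_{k,r}\in\mathbb R^{\mathsf d}$, with levels $0\le k\le J$ and $1\le r\le D_k$. Each level is partitioned into blocks, and $\bar\xi_k$ denotes its average. Let $\Omega=\eta/(2\Delta)$. Let $\chi$ be smooth, even, supported in the unit ball, and equal to 1 near 0. Set

$$
W(\omega)=\prod_k\ \prod_{\text{blocks }\mathcal B\text{ of level }k}Q\Big(\big(\mathrm i\omega^\intercal\xi_{k,r}/D_k\big)_{r\in\mathcal B}\Big),
$$

$$
\mathcal K(v)=(2\pi)^{-\mathsf d}\!\int\chi(\omega/\Omega)W(\omega)e^{-\mathrm i\omega^\intercal v}d\omega .
$$

For Lipschitz $f$, define $\Phi_f=\int f\mathcal K$ and $\hat f=f(\bar\xi_0)+\rho_B\big(\Phi_f-f(\bar\xi_0)\big)$.

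The polynomial $Q$ is a truncated, symmetrized form of the Poisson estimator of an exponential (Beskos et al., 2006). The function $\mathcal K$ is a deconvolution kernel (Stefanski and Carroll, 1990) that needs no noise law. Estimating an approximation of a nonsmooth function without bias goes back to Lepski et al. (1999); see also Cai and Low (2011) and Han et al. (2020).

**Why $B$?** High moments of a long product are large. After truncation at $B$, only its second moment enters the analysis.

The following technical result underlies the upper bounds.

**Proposition 1.** Let the $\xi_{k,r}$ be independent and the $D_k$ be distinct powers of two. Let the blocks of level $k$ be consecutive runs of length $m_k$, the largest power of two not exceeding $\log_2(2D_k)$. Suppose that, for a fixed $x$,

$$
\text{(i) }\|\mathbb E\xi_{k,r}\|\le D_k\Delta,\qquad
\text{(ii) }\|\mathbb E\xi_{k,r+1}-\mathbb E\xi_{k,r}\|\le\Delta,\qquad
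\text{(iii) }\Big\|\sum_k\mathbb E\bar\xi_k-x\Big\|\le\Delta .
$$

Put $\sigma_k=\max_r\|\xi_{k,r}\|_2/(D_k\Delta)$ and $\Gamma=\sum_kD_k\log(1+\sigma_k^2)$. Then every $R$-Lipschitz $f$ satisfies

$$
\|\mathbb E\hat f-f(x)\|\le C\Delta+\frac CB\big(\Delta^2e^{4\Gamma}+\|\bar\xi_0-x\|_2^2\big),\qquad 
\|\hat f-f(x)\|\le B+R\|\bar\xi_0-x\|.
$$

## 5. Worst-case examples

In this section $\mathsf d_y=16$, and $\phi$ has one more component than $\mathcal Hy$. In the driven case $H$ selects the first coordinate, and in discrete time $\tau=1$. We take $h\le1/2$ and $R$ larger than a constant depending on $p$ and $s$. All examples satisfy Assumptions 1–4 with $\|\epsilon_i\|\le8$.

**Theorem 4 (The floor).** For every $s\ge1$ and $h$, there are an $s$-smooth $\phi\in C^\infty$ and parameters $\theta_\pm$ with

$$
\|\theta_+-\theta_-\|\ge
\begin{cases}
c\,h^s&\text{in the driven case},\\
c\,\big(h/\log(1/h)\big)^s&\text{in both closed cases},
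\end{cases}
$$

such that a mixture of admissible experiments with parameter $\theta_+$ and a mixture with parameter $\theta_-$ give the same law to $(z_i)_{i\ge1}$. Consequently every estimator, at every $n$, has worst-case $L^1$ error at least $\|\theta_+-\theta_-\|/2$.

**Theorem 5 (Every horizon).** For every $(n,h)$ with $T\ge3$, there is a Lipschitz $\phi$ for which every estimator has worst-case $L^1$ error at least

$$
c\,\delta\ \ \text{(driven)},\qquad 
\frac{c\,\delta}{\log(e\Lambda)}\ \ \text{(discrete time)},\qquad 
\frac{c\,\delta'}{\log(e\Lambda')}\ \ \text{(continuous time)}.
$$

Thus Theorems 1 and 2 are optimal up to constants for driven systems. For closed systems with Lipschitz features, the gap is at most of order $\log\log n\wedge\log(1/h)$.

The examples hide a sign in a conserved quantity of a chaotic recursion, where no moment of low degree reveals it. The noise is that of a dithered one-bit quantizer. Its law varies with the signal, which both Assumption 3 and the hypotheses of (1) allow. The feature maps are time-varying and depend on $h$, and in Theorem 5 also on $n$.

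## 6. Novelty

Split instruments, clipping, the weak form and moment matching are established tools. To our knowledge, two ingredients are new. The first is a product of block estimators that reaches resolution $h$ for a moving signal with no noise model. The second is an exactly indistinguishable pair of experiments generated by a deterministic flow whose Lipschitz constant does not grow as $h\to0$.

## 7. Significance

Kuang and Lin (2025b, Problem 1) judge an estimator by letting $n\to\infty$ first and $h\to0$ afterwards. Under that criterion the best possible exponent of $h$ is exactly 1 for Lipschitz features, and exactly $s$ under the hypotheses of Theorem 2. Consistency at fixed $h$ requires further knowledge of the noise or the features.

The results have limits. A logarithmic gap remains for closed systems. The Lipschitz floor is reached only when $\log n$ is of order $1/h$, and Theorem 5 shows that such slow progress is unavoidable in the worst case. The tuning depends on $R$, and we make no claim about numerical performance.

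## Appendix A. Proof of Proposition 1

**Lemma 1 (One block).** Let $u_1,\dots,u_m$ be independent complex variables with means $\mu_r$, and let $\bar\mu$ be the average mean. Suppose $|\mu_r|\le\eta$, $|\mu_r-\bar\mu|\le\gamma\le\eta$ and $\|u_r\|_2\le\eta\sigma$. Then $U=Q(u)e^{-m\bar\mu}$ satisfies

$$
|\mathbb EU-1|\le C\big(8^{-m}+e^{m/20}m^2\gamma^2\big),\qquad 
\|U\|_2\le(1+2\cdot8^{-m})(1+\sigma^2)^{2m}.
$$

*Proof.* Since $P$ is affine in each variable, $\mathbb EP(\eta\mathbf 1+u)=P(b)$ with $b_r=\eta+\mu_r$. The average $\bar b$ satisfies $|\bar b|\le2\eta$ and $\operatorname{Re}\bar b\ge0$. On the diagonal,

$$
P(\bar b\mathbf 1)=\sum_{l\le m}\frac{(m\bar b)^l}{l!},\qquad |P(\bar b\mathbf 1)-e^{m\bar b}|\le(2\eta)^me^m\le8^{-m}.
$$

Expand $P(b)$ in powers of $b-\bar b\mathbf 1$. The linear term vanishes by symmetry. Because $P$ has nonnegative coefficients, the terms of degree $i$ total at most $e^{2\eta m}(m\gamma)^i/i!$ in modulus. Summing over $i\ge2$ gives

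$$
|P(b)e^{-m\bar b}-1|\le8^{-m}+e^{3\eta m}m^2\gamma^2 .
$$

Likewise $|P(\eta\mathbf 1)e^{-m\eta}-1|\le8^{-m}$. Taking the quotient proves the first claim.

Let $\beta_r=\|\eta+u_r\|_2$. Independence and the triangle inequality give $\|P(\eta\mathbf 1+u)\|_2\le P(\beta)$. Maclaurin's inequality gives $P(\beta)\le e^{\sum\beta_r}$. Moreover,

$$
\beta_r\le\frac{\beta_r^2+\eta^2}{2\eta}\le\eta+\operatorname{Re}\mu_r+\frac{\eta\sigma^2}2 .
$$

Hence $\|U\|_2\le(1-8^{-m})^{-1}e^{m\eta\sigma^2/2}$, which suffices for $\sigma\le1$. For $\sigma>1$, use $\beta_r\le\eta(1+\sigma)$ and $\deg P=m$ to get $\|U\|_2\le(1+\sigma)^me^{\eta m}\le(1+\sigma^2)^{2m}$. ∎

Now let $\omega\in\mathbb C^{\mathsf d}$ with $\|\omega\|\le2\Omega$. Writing $U_{\mathcal B}$ for the variable of Lemma 1 in block $\mathcal B$,

$$
V(\omega):=W(\omega)e^{-\mathrm i\omega^\intercal x}=\exp\Big(\mathrm i\omega^\intercal\Big(\sum_k\mathbb E\bar\xi_k-x\Big)\Big)\prod_{\mathcal B}U_{\mathcal B}. \tag{6}
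$$

By (i) and (ii), Lemma 1 applies at level $k$ with $\gamma=\eta m_k/D_k$ and $\sigma=\sigma_k$. Since $\frac12\log_2(2D_k)<m_k\le\log_2(2D_k)$, both $8^{-m_k}$ and $e^{m_k/20}m_k^2\gamma^2$ are at most $CD_k^{-3/2}$. Level $k$ has at most $D_k$ blocks, and $\sum_kD_k^{-1/2}\le4$. Independence and (iii) therefore give

$$
|\mathbb EV(\omega)|\le C,\qquad\|V(\omega)\|_2\le Ce^{2\Gamma}. \tag{7}
$$

For an entire function $F$, let $\mathcal K_F$ be the kernel of Definition 3 with $F$ in place of $W$. Cauchy's formula bounds the derivatives of $F$ on the real ball of radius $\Omega$. Integration by parts then yields

$$
|\mathcal K_F(v)|\le C\Omega^{\mathsf d}(1+\Omega\|v\|)^{-\mathsf d-2}\sup_{\omega\in\mathbb C^{\mathsf d},\,\|\omega\|\le2\Omega}|F(\omega)|. \tag{8}
$$

For random $F$, Minkowski's inequality gives the same bound with $L^q$ norms in place of the moduli.

The kernel $\mathcal K$ is real, its integral is $W(0)=1$, and $\mathcal K(x+v)=\mathcal K_V(v)$. Thus

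$$
\Phi_f-f(x)=\int\big(f(x+v)-f(x)\big)\mathcal K_V(v)\,dv. \tag{9}
$$

Since $\mathbb E\mathcal K_V=\mathcal K_{\mathbb EV}$, (7)–(9) give $\|\mathbb E\Phi_f-f(x)\|\le C\Delta$ and $\|\Phi_f-f(x)\|_2\le C\Delta e^{2\Gamma}$. The first claim of the proposition follows from $\|\hat f-\Phi_f\|\le\|\Phi_f-f(\bar\xi_0)\|^2/B$. The second follows from $\|\rho_B\|\le B$. ∎

## Appendix B. Construction of the multiscale filters

**Scales.** Let $c_0\le\ell/3\le1$ be a small constant, to be fixed later. The constants $C$ in this appendix do not depend on it. Let $N$ be the largest power of two with

$$
w:=ph'N\le c_0(h\Lambda)^{1/(2p+1)}.
$$

Then $Nw^{2p}=w^{2p+1}/(3p^2h)$ is of order $c_0^{2p+1}\Lambda$. Since $\Lambda\ge\log(1/h)$, for small $h$ the number $N$ exists and $1\le Nw^{2p}\le c_0\log n$.

Let $J$ be the largest integer with $D:=2^{J(p-g)}\le Nw^{2p}$. Put

$$
w_k=2^{-k}w,\qquad N_k=2^{-k}N,\qquad D_0=N,\qquad D_k=2^{(J-k)(p-g)}\quad(1\le k\le J),
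$$

and $\Delta=C_1w_J^{p-g}=C_1w^{p-g}/D$ for a large constant $C_1$. The $D_k$ are distinct powers of two, and $D_k$ divides $N_k$. Also,

$$
\Delta/C_1\ge w^{-p-g}/N\ge1/N\ge h. \tag{10}
$$

Once $c_0$ is fixed, $\Delta\asymp\delta$.

**Stencils.** Fix $t\in[0,n'\ell]$ and let $x=\mathcal Gy(t)$. For $v\in[0,1]$, interpolate a function $f$ by a polynomial of degree less than $p$ at the nodes

$$
t+w_k\Big(1+\frac{l+v}p\Big),\qquad 0\le l<p.
$$

Let $\mathcal L_{k,v}f$ be $\mathcal G$ of that polynomial, evaluated at $t$. The weights for the $i$th derivative are $w_k^{-i}$ times fixed polynomials in $v$.

The stencil is exact on the Taylor polynomial of $y$ at $t$ of degree $p-1$. At the nodes, the Taylor remainder is $O(w_k^p)$ and its derivative is $O(w_k^{p-1})$. Therefore

$$
\|\mathcal L_{k,v}y-x\|+\|\partial_v\mathcal L_{k,v}y\|\le Cw_k^{p-g}. \tag{11}
$$

For a half-open dyadic interval $I\subset[0,1)$ with $|I|\ge1/N_k$, let $G_k^c(I)$ be the average of $\mathcal L_{k,v}\tilde z^c$ over $v\in I\cap N_k^{-1}\mathbb Z$. As $(k,v,l)$ varies over these grids, the nodes are distinct points of $t+h'\mathbb Z$, so they lie in different cells. By (2) and (4),

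$$
\|\mathbb E\mathcal L_{k,v}\tilde z^c-\mathcal L_{k,v}y\|\le Ch'^pw_k^{-g},\qquad
\|G_k^c(I)-\mathbb EG_k^c(I)\|_q\le\frac{C\sqrt q\,K_q\,w_k^{-g}}{\sqrt{|I|N_k}}. \tag{12}
$$

For $\kappa=3$ the first bound is at most $Ch/N_k$, because $h\le w_k\le1$ and $p\ge2\vee(g+1)$.

**Levels.** With $I_{k,r}=[(r-1)/D_k,r/D_k)$, define

$$
\xi_{0,r}=G_0^1(I_{0,r}),\qquad \xi_{k,r}=G_k^1(I_{k,r})-G_{k-1}^2(I_{k,r})\quad(k\ge1).
$$

No sample is used twice, so these vectors are independent. For large $C_1$, (10)–(12) give the hypotheses of Proposition 1:

- (i) At level 0 the means have norm at most $C\le N\Delta$. At level $k\ge1$ they have norm at most $Cw_k^{p-g}\le D_k\Delta$.
- (ii) Passing from $r$ to $r+1$ shifts $v$ by $1/D_k$. The mean changes by at most $Cw_k^{p-g}/D_k+Ch\le\Delta$.
- (iii) With $y$ in place of the interpolants, the level averages telescope to an average of $\mathcal L_{J,v}y$. The total error is at most $Cw_J^{p-g}+C\sum_kh/N_k\le\Delta$.

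By (12) and $D\le Nw^{2p}$,

$$
N\sigma_0^2\le\frac{CD^2}{Nw^{2p}}\le CD,\qquad 
\sigma_k^2\le1+\frac{CD_k}{N_kw_k^{2p}}\le C2^{k(2p+1)}\quad(k\ge1).
$$

Hence $\Gamma\le CD\big(1+\sum_kk2^{-k}\big)\le Cc_0\log n$.

**The estimates.** Let $\tilde x(t)=G_0^0([0,1))$. Since $Nw^{2p}\ge1$, (11) and (12) give

$$
\|\tilde x(t)-x\|_q+\|\bar\xi_0-x\|_q\le C\sqrt q\,K_q\,w^{p-g},\qquad w^{p-g}\le\Delta\log n. \tag{13}
$$

Put $\varepsilon=1/(8p+4)$ and $B=\Delta n^\varepsilon$. Take $c_0$ small enough that $e^{4\Gamma}\le n^\varepsilon$. Let $\hat\phi(t)$ be $\hat f$ for $f=\phi(t,\cdot)$. Proposition 1 gives

$$
\|\mathbb E\hat\phi(t)-\phi^\star(t)\|\le C\Delta,\qquad 
\|\hat\phi(t)-\phi^\star(t)\|_q\le C\sqrt q\,K_q\,\Delta n^\varepsilon. \tag{14}
$$

Both estimates use only samples within $3w$ of $t$.

## Appendix C. Proof of Theorem 1

**Excitation.** Put $X_j^\star=\int\psi_j\phi^\star$, $Z_j^\star=\int\psi_j\rho_1(\phi^\star)$ and $Y_j^\star=\int\psi_j\mathcal Hy=\theta_0^\intercal X_j^\star$. The function $\phi^\star$ is bounded and $C$-Lipschitz, and the windows cover all but $2\ell$ of $[0,T_0]$. Therefore

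$$
\frac1{n'}\sum_jZ_j^\star X_j^{\star\intercal}=\frac1{T_0}\int_0^{T_0}\frac{\phi^\star\phi^{\star\intercal}}{1+\|\phi^\star\|}\,dt+O(\ell).
$$

The first term on the right is $\succeq4\lambda I$. The same comparison applies to $X_j^\star X_j^{\star\intercal}$. We can thus fix $\ell$ so small that

$$
\sigma_{\min}\Big(\frac1{n'}\sum_jZ_j^\star X_j^{\star\intercal}\Big)\ge3\lambda,\qquad 
\frac1{n'}\sum_jX_j^\star X_j^{\star\intercal}\succeq\frac1{2R}I. \tag{15}
$$

By (13), $\|\mathbb EZ_j-Z_j^\star\|\le Cc_0$. Fix $c_0$ so small that $A^\circ=\frac1{n'}\sum_j(\mathbb EZ_j)X_j^{\star\intercal}$ has $\sigma_{\min}(A^\circ)\ge2\lambda$.

**Clipping.** Write (5) as $\hat\theta=[A]_{\vee\lambda}^{-1}b$. Then

$$
\hat\theta-\theta_0=[A]_{\vee\lambda}^{-1}\big\{(b-A\theta_0)+(A-[A]_{\vee\lambda})\theta_0\big\}.
$$

Clipping changes $A$ by at most $\lambda$, and changes nothing unless $\|A-A^\circ\|>\lambda$. Hence

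$$
\|\hat\theta-\theta_0\|\le\lambda^{-1}\big(\|b-A\theta_0\|+R\|A-A^\circ\|\big)\le C\big(\|E_X\|+\|E_Y\|+\|E_Z\|\big), \tag{16}
$$

where

$$
E_X=\frac1{n'}\sum_jZ_j(X_j-X_j^\star)^\intercal,\quad 
E_Y=\frac1{n'}\sum_jZ_j(Y_j-Y_j^\star)^\intercal,\quad 
E_Z=\frac1{n'}\sum_j(Z_j-\mathbb EZ_j)X_j^{\star\intercal}.
$$

**Averaging.** Suppose a centered process $U(t)$ depends only on samples within $3a$ of $t$, where $a\le1$. Cut $[0,T]$ into intervals of length $a$. The integrals over every eighth interval are independent, so (2) gives

$$
\Big\|\frac1T\int_0^TU\,dt\Big\|_q\le C\sqrt{qa/T}\ \sup_t\|U(t)\|_q. \tag{17}
$$

Note that $n'\asymp T$ and $\sqrt{w/T}\le(n^{-1}\log n)^{2\varepsilon}$.

For $E_X$ and $E_Y$, condition on class 0. The $Z_j$ become fixed vectors of norm at most 1, and the laws of $X_j$ and $Y_j$ are unchanged. By (14) and (17),

$$
\|E_X\|_q\le C\Delta+CqK_q\Delta n^\varepsilon\sqrt{w/T}\le CqK_q\Delta.
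$$

Integration by parts, (4), and (17) with $a=h'$ give $\|E_Y\|_q\le Ch^p+C\sqrt qK_qn^{-1/2}$. Without conditioning, (13) and (17) give $\|E_Z\|_q\le CqK_q\Delta$.

Finally, $h^p\le\delta$. Also $\delta\ge n^{-\alpha}/\log n\ge cn^{-1/2}$, because $h\ge1/n$ and $\alpha<1/2$. Substituting in (16) completes the proof. ∎

## Appendix D. Proof of Theorem 2

We change the filters so that the members of a block have almost the same mean. Let $m=\lceil s\log_8(1/h)\rceil$ and $\kappa=2m+1$. Let $N=2^J$ be the largest power of two with $w=ph'N\le c_0$. Define $w_k$, $N_k$ and $G_k^c$ as in Appendix B, so that (11) and (12) still hold.

Level $k\in\{0,\dots,J\}$ has one block for each dyadic interval $I$ of length $1/N_k$. Its members are

$$
G_k^c(I)-G_{k-1}^{m+c}(I),\qquad 1\le c\le m,
$$

with the second term omitted when $k=0$. All these vectors are independent, and $D_k=mN_k\asymp w_k/h$. Since $w\ge c_0/2$, hypothesis (i) holds with $\Delta=C_2h$ for a large constant $C_2$.

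By (11) and (12), the means within a block differ by at most $Ch'^{p-g}$, and the error in (iii) is at most $C(J+1)h'^{p-g}$. We have $J,\kappa\le C\log(1/h)$ and $p-g\ge s+1$. Both errors are therefore at most $h^s$ for small $h$.

Lemma 1 now applies with $\gamma=\eta h^{s-1}/D_k$. Since $8^{-m}\le h^s$, $e^{m/20}\le Ch^{-s/40}$ and $s\ge2$, (6) yields

$$
\sup_{\|\omega\|\le2\Omega}|\mathbb EV(\omega)-1|\le C\Big(h^{s-1}+h^{-1}8^{-m}+(J+1)\,m\,e^{m/20}h^{2s-2}\Big)\le Ch^{s-1}.
$$

Take $\hat\phi(t)=\Phi_{\phi(t,\cdot)}$, without truncation. In (9), write $\mathbb E\mathcal K_V=\mathcal K_1+\mathcal K_{\mathbb EV-1}$. All moments of $\mathcal K_1$ of positive order vanish, because $\chi=1$ near 0. By Taylor's theorem it contributes at most $C\Delta^s$. By (8), the other term contributes at most $C\Delta h^{s-1}$. Thus

$$
\|\mathbb E\hat\phi(t)-\phi^\star(t)\|\le Ch^s.
$$

The polynomial $W$ is affine in each of at most $C/h$ independent vectors. By (8) and (9), $\|\hat\phi(t)-\phi^\star(t)\|_q$ is therefore bounded in terms of $h$, $q$ and $K_q$, independently of $n$.

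The first bound in (13) still holds for $\tilde x$, so (16) applies. By (17), all centered terms vanish as $n\to\infty$. The remaining terms total at most $C(h^s+h'^p)\le Ch^s$. ∎

## Appendix E. Proof of Theorem 3

**A criterion that identifies $\theta_0$.** For a $C^d$ function $v$ on the $j$th window, let

$$
a_j(v)=\int\psi_j\cdot(v,v',\dots,v^{(d)})\,dt=\int\Psi_jv\,dt,
$$

where the smooth matrix function $\Psi_j$ comes from integration by parts. Let $f_{j,\theta}$ be the distance to the set of all $a_j(v)$ such that $v$ solves (3) on the window with parameter $\theta$. This is a known 1-Lipschitz function. Put $F(\theta)=\frac1{n'}\sum_jf_{j,\theta}(a_j(y))$. We claim that, for small $\ell$,

$$
c\|\theta-\theta_0\|\le F(\theta)\le C\|\theta-\theta_0\|\qquad\text{whenever }\|\theta\|\le R+1. \tag{18}
$$

Let $v$ be such a solution, $\vartheta=\theta-\theta_0$ and $e=\mathcal Gv-\mathcal Gy$. Then

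$$
v^{(d)}-y^{(d)}=\vartheta^\intercal\phi^\star+\theta^\intercal\big(\phi(t,\mathcal Gv)-\phi^\star\big), \tag{19}
$$

so $\|\dot e\|\le C(\|e\|+\|\vartheta\|)$ with $C$ independent of $\ell$. Choosing $v$ with $e=0$ initially and applying Grönwall's inequality proves the upper bound in (18).

For the lower bound, take any solution $v$ and let $b=\|a_j(v)-a_j(y)\|$. On the window, $\sup\|e\|\le b+\ell\sup\|\dot e\|$. For small $\ell$ this gives $\sup\|e\|\le2b+C\ell\|\vartheta\|$. Integrate (19) against $\psi_j$ and take the infimum over $v$:

$$
\|\vartheta^\intercal X_j^\star\|\le Cf_{j,\theta}(a_j(y))+C\ell\|\vartheta\|.
$$

By (15) and $\|X_j^\star\|\le R$, the left side averages to at least $\|\vartheta\|/(2R^2)$. This proves (18) for small $\ell$, which we now fix.

**Estimating the criterion.** Let $N$ be the largest power of two with $\ell/N\ge h'$, and let $t_{j,r}=(j-1+r/N)\ell$ for $1\le r\le N$. These times lie in distinct cells. In window $j$, apply Proposition 1 with $x=a_j(y)$ and the single level

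$$
\xi_{0,r}=\ell\,\Psi_j(t_{j,r})\,\tilde z^1(t_{j,r}).
$$

The function $\Psi_jy$ is bounded and Lipschitz, so (i)–(iii) hold whenever $\Delta\ge Ch$. Moreover, $\Gamma\le Ch/\Delta^2$ and $\|\bar\xi_0-x\|_q\le CK_q\sqrt{qh}$.

Take $\Delta=C_3\delta'$ with $C_3$ so large that (i)–(iii) hold and $e^{4\Gamma}\le T^{1/4}$. Take $B=\Delta T^{1/4}$, and let $\hat F(\theta)=\frac1{n'}\sum_j\hat f_{j,\theta}$. The windows are independent and $h\le\Delta^2\log T$. Proposition 1 and (2) give

$$
|\mathbb E\hat F(\theta)-F(\theta)|\le C\Delta,\qquad 
\|\hat F(\theta)-\mathbb E\hat F(\theta)\|_q\le CqK_q\Delta T^{-1/4}. \tag{20}
$$

**The estimator.** Let $\Theta$ consist of the matrices of norm at most $R+1$ with entries in $\Delta\mathbb Z$. It contains some $\theta^\circ$ within $C\Delta$ of $\theta_0$.

Let $\tilde a_j$ be the average $\bar\xi_0$ computed from class 0 instead of class 1. Let $\tilde\theta$ minimize $\frac1{n'}\sum_jf_{j,\theta}(\tilde a_j)$ over $\Theta$. Uniformly in $\theta$, this criterion differs from $F$ by at most $S=\frac1{n'}\sum_j\|\tilde a_j-a_j(y)\|$. We have $\mathbb ES\le C\sqrt h$. By (2), $S'=|S-\mathbb ES|$ satisfies

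$$
\|S'\|_q\le CqK_q\sqrt{h/T}\le CqK_q\delta'.
$$

By (18), $\|\tilde\theta-\theta^\circ\|\le C_4(\sqrt h+S')$ for some constant $C_4$.

Define $\hat\theta$ as a minimizer of $\hat F$ over the points of $\Theta$ within $2C_4\sqrt h$ of $\tilde\theta$. There are at most $C(\log T)^C$ such candidates, and they are independent of $\hat F$.

If $S'\le\sqrt h$, then $\theta^\circ$ is a candidate. By (18) and (20),

$$
\|\hat\theta-\theta_0\|\le C\Delta+C\max_{\text{candidates}}|\hat F-\mathbb E\hat F|.
$$

Bound the maximum by the sum and condition on class 0. By (20), its $L^q$ norm is at most $CqK_q\Delta$. If instead $S'>\sqrt h$, then $\|\hat\theta-\theta_0\|\le CS'$. Adding the two cases proves the theorem. ∎

## Appendix F. Proofs of Theorems 4 and 5

Constants in this appendix do not depend on $R$.

### F.1 Two indistinguishable chains

Fix an integer $M\ge8$ and a sign $\varsigma=\pm1$. A *chain* is a sequence of *phases* $(\zeta_j)_{j\ge-3}$ on the unit circle. Its first two terms are independent and uniform, and

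$$
\zeta_{j-1}^{-1}\,\zeta_j^M\,\zeta_{j+1}^{-1}=\varsigma. \tag{21}
$$

Multiplying two consecutive instances of (21) eliminates the sign:

$$
\zeta_j=(\zeta_{j\pm1}\zeta_{j\pm2})^{M-1}\zeta_{j\pm3}^{-1}. \tag{22}
$$

**Lemma 2.** Take initial segments of independent chains with a common sign and $m$ phases in total. Given the phases, observe independent $\pm1$ variables. Suppose each has mean zero or mean $\operatorname{Re}(c\zeta_j)$ for a single phase, with a fixed coefficient $|c|\le a\le1$. Suppose each phase affects at most $N$ observations. Let $\mathbb P_\pm$ be the laws of the observations under the two signs.

1. If $M>N+2$, then $\mathbb P_+=\mathbb P_-$.
2. If $M\ge8(1+Na^2+\log m)$, then $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le1/4$.

*Proof.* Let $\nu$ range over integer vectors supported on the interior phases of the segments. Put $(\mathcal A\nu)_j=M\nu_j-\nu_{j-1}-\nu_{j+1}$ within each chain. At an index maximizing $|\nu_j|$ we find

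$$
\|\mathcal A\nu\|_\infty\ge M-2\qquad\text{for }\nu\ne0. \tag{23}
$$

Use (21) to eliminate all but the first two phases of each chain from a monomial. This shows that $\mathbb E\prod_j\zeta_j^{l_j}$ equals $\varsigma^{\sum\nu_j}$ if $l=\mathcal A\nu$, and is zero if $l$ is not of this form.

Relative to uniform signs $o_i$, the conditional likelihood is $\prod_jL_j(\zeta_j)$, where

$$
L_j(\zeta)=\prod_i\Big(1+\tfrac12o_i(c_i\zeta+\bar c_i\zeta^{-1})\Big)=\sum_{|l|\le N}L_{j,l}\,\zeta^l .
$$

The product runs over the observations affected by $\zeta_j$. Under the uniform law, with expectation $\mathbb E_0$, the $L_j$ are independent. The term $\nu=0$ is common to both signs, so

$$
\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\sum_{\nu\ne0}\prod_j\mathbb E_0|L_{j,(\mathcal A\nu)_j}|. \tag{24}
$$

If $M-2>N$, every term vanishes by (23). This proves part 1.

On the unit circle, $L_j$ is nonnegative with mean 1, so $\mathbb E_0|L_{j,l}|\le1$. On the circles $|\zeta|=e^{\pm1}$, we have $\mathbb E_0|L_j|^2\le(1+a^2\cosh^21)^N$. Cauchy's formula therefore gives

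$$
\mathbb E_0|L_{j,l}|\le e^{2Na^2-|l|}\le e^{M/4-|l|}.
$$

Use this bound where $\nu_j\ne0$, and the bound 1 elsewhere. Since

$$
\sum_{j:\nu_j\ne0}\big(|(\mathcal A\nu)_j|-M/4\big)\ge(3M/4-2)\sum_j|\nu_j|\ge\frac M2\sum_j|\nu_j|,
$$

the sum (24) is at most $(1+3e^{-M/2})^m-1\le1/4$. ∎

### F.2 From chains to systems

In each case we build a signal $u$ from chains. Its derivatives of orders $0,\dots,p$ will have norm at most $1/8$. We also build a number $\delta_0\le1/8$ and one $C$-Lipschitz function $F$ such that, for both signs and all realizations,

$$
F(t,\mathcal Gu(t))=\mathcal Hu(t)-\varsigma\delta_0e_1, \tag{25}
$$

where $e_1$ is the first coordinate vector. Given these, let $y^0(t)=(\cos2\pi it)_{i=1}^{16}$ and set

$$
y=y^0+u,\qquad 
\phi(t,x)=\big(1,\ \mathcal Hy^0(t)+F(t,x-\mathcal Gy^0(t))\big),\qquad 
\theta_\varsigma^\intercal=(\varsigma\delta_0e_1\mid I).
$$

Then (3) and Assumptions 1–2 hold for large $R$.

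The components of $(1,\mathcal Hy^0)$ are orthogonal over unit intervals, so their averaged Gram matrix on $[0,T_0]$ is $\succeq I/4$. The vector $\phi^\star$ differs from $(1,\mathcal Hy^0)$ by at most $1/4$. Its Gram matrix is therefore $\succeq I/16$, which gives Assumption 4.

Let the coordinates of $z_i-y^0(ih)$ be independent signs with mean vector $u(ih)$. For each fixed signal, the noise is independent, centered, and bounded by 8.

Since $\|\theta_+-\theta_-\|=2\delta_0$, the triangle inequality shows that every estimator has worst-case $L^1$ error at least

$$
\delta_0\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big). \tag{26}
$$

We use the following devices throughout.

- *Channels.* The phase $\zeta_j$ is stored in coordinate $j\bmod4$ of $\mathbb C^4=\mathbb R^8$, whose basis vector we call $\mathbf e_j$. Unused coordinates of $u$ are zero.
- *A plateau.* The smooth function $\chi_0$ takes values in $[0,1]$, is supported in $[1/8,31/8]$, and equals 1 on $[1/4,15/4]$.
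- *Extensions.* A monomial in three phases with exponents $|l_i|\le M$ extends to $\mathbb C^3$ as $\prod_i\chi_1(|x_i|)(x_i/|x_i|)^{l_i}$. Here $\chi_1$ is smooth and supported in $[1/2,2]$, with $\chi_1(1)=1$. The $k$th derivatives of the extension are $O(M^k)$.

### F.3 Driven systems

For $h\le w\le1$, let $a=cw^p$ and $\beta(v)=\chi_0(v)v^g/g!$. In the last eight coordinates, put

$$
u(t)=a\sum_j\beta(t/w-j)\,\zeta_j\mathbf e_j .
$$

Then $\mathcal Hu=0$, and the derivative bounds hold for small $c$.

When $|t/w-j|\le3/4$, three coordinates of $w^gu^{(g)}(t)/a$ equal $\zeta_{j-1},\zeta_{j-2},\zeta_{j-3}$. Apply to them the real part of the extension of (21). Glue these functions with a smooth partition of unity in $t/w$. The result is a function $\Sigma$ with $\Sigma(t,\mathcal Gu(t))=\varsigma$. Its $t$-derivative is $O(1/w)$, and its $k$th $x$-derivatives are $O((Mw^g/a)^k)$.

Set $\delta_0=aw^{-g}M^{-s}$ and $F=-\delta_0\Sigma$. Then (25) holds and $F$ is $C$-Lipschitz. If $w=1$, its $x$-derivatives up to order $s$ are also at most $C$. Lemma 2 applies with amplitude $Ca$, $N\le Cw/h$ and $m\le Cn$.

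For Theorem 4, take $w=1$ and $M=\lceil C_5/h\rceil$ with $C_5$ large. Part 1 of the lemma holds for every $n$, and $\delta_0\asymp h^s$.

For Theorem 5, take $s=1$, $w=(h\Lambda)^{1/(2p+1)}$ and $M=\lceil C_5\Lambda\rceil$. If $\Lambda=1/h$, part 1 applies. Otherwise $Na^2+\log m\le C\Lambda$, and part 2 applies. In both cases $\delta_0\asymp\delta$, and (26) gives the claim.

### F.4 Closed systems

Here the system must create and erase the phases itself. It writes each new phase at a tiny amplitude and then amplifies it. Later it shrinks the phase and erases it by recomputing it from its successors, as in reversible computation (Bennett, 1973).

For $0<a\le c$, let

$$
\Pi=16\log(M^s+1),\qquad S(t)=\log(M^s+1)\,\chi_0(t/\Pi),\qquad A=M^{-s}(e^S-1),
$$

$$
u(t)=a\sum_jA(t-j\Pi)\,\zeta_j\mathbf e_j. \tag{27}
$$

The envelope $A$ lies in $[0,1]$ and equals 1 on $[\Pi/4,15\Pi/4]$. The derivatives of $S$ of positive order are bounded independently of $M$. Hence so are those of $A$, and the derivative bounds on $u$ hold for small $c$.

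In continuous time put $\beta=e^{-S}(e^S)^{(d)}$. In discrete time put $\beta(t)=e^{S(t+1)-S(t)}-1$. Then, respectively,

$$
A^{(d)}=\beta\,(A+M^{-s}),\qquad A(\cdot+1)-A=\beta\,(A+M^{-s}).
$$

In both cases $\beta$ and $\beta'$ are bounded, and $\beta$ is supported in $(0,\Pi/2)\cup(7\Pi/2,4\Pi)$.

Whenever $\beta(t-j\Pi)\ne0$, channel $j$ holds $aA(t-j\Pi)\zeta_j$. The other three channels hold $a\zeta_{j-1},a\zeta_{j-2},a\zeta_{j-3}$ on the first part of the support, and $a\zeta_{j+1},a\zeta_{j+2},a\zeta_{j+3}$ on the second. Let $E_{j,t}$ be the extension of the corresponding monomial (22), so that $E_{j,t}(u(t)/a)=\zeta_j$. Define

$$
F_0(t,x)=\sum_j\beta(t-j\Pi)\Big(x_{j\bmod4}+aM^{-s}E_{j,t}(x/a)\Big)\mathbf e_j .
$$

Then $u^{(d)}(t)=F_0(t,u(t))$ in continuous time, and $u(t+1)=u(t)+F_0(t,u(t))$ in discrete time.

Build $\Sigma$ as in F.3, from $u/a$ and a partition of unity in $t/\Pi$. Put $\delta_0=aM^{-s}$. Let $F$ be $F_0-\delta_0\Sigma e_1$ in continuous time and $x+F_0-\delta_0\Sigma e_1$ in discrete time, multiplied by a fixed smooth cutoff equal to 1 on the unit ball.

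Then (25) holds, and $F$ is smooth and $C$-Lipschitz. If $a=c$, its $x$-derivatives up to order $s$ are at most $C$. Lemma 2 applies with $N\le C\Pi/h$ and $m\le CT$.

For $L\ge1$, the choice

$$
M=\lceil C_5L\log(eL)\rceil \tag{28}
$$

makes $M/(\Pi L)$ as large as we wish, uniformly in $L$, once $C_5$ is large.

**Theorem 4.** Take $a=c$ and $L=1/h$. Part 1 of Lemma 2 holds for every $n$, and $\delta_0\asymp(h/\log(1/h))^s$. This covers both closed cases and completes the proof of Theorem 4.

**Theorem 5 in continuous time.** Take $s=1$, $a=c\sqrt{h\Lambda'}$ and $L=\Lambda'$. If $\Lambda'=1/h$, part 1 applies. Otherwise $Na^2+\log m\le C\Pi\Lambda'$, and part 2 applies. In both cases $\delta_0\asymp\delta'/\log(e\Lambda')$.

**Theorem 5 in discrete time.** We run many chains side by side within each unit of time. Let $1/w$ be the smallest even integer that is at least $(h\Lambda)^{-1/(2p+1)}$. Take $s=1$, $a=cw^p$ and $L=\Lambda$ in (28). For $1\le i\le1/w$, let $u^i$ be a copy of (27) built from an independent chain of sign $\varsigma$. Put

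$$
b_i(t)=\sum_{l\in\mathbb Z}\chi_0\Big(2\Big(\frac{t-l}w-i\Big)\Big),\qquad 
u=\Big(\sum_{i\text{ even}}b_iu^i,\ \sum_{i\text{ odd}}b_iu^i\Big)\in\mathbb C^8 .
$$

The $b_i$ have period 1, and those of equal parity have disjoint supports. The derivative bounds on $u$ hold for small $c$.

Consider either half of $u$, and let $b$ be the sum of its $b_i$. Over one time step, this half evolves by

$$
x\mapsto x+b(t)F_0\big(t,x/b(t)\big).
$$

The rescaling leaves the linear part of $F_0$ unchanged. The nonlinear terms become $abM^{-1}E_{j,t}(x/(ab))$, extended continuously by zero at $b=0$. Their derivatives are $O(1)$ in $x$ and $O(a)$ in $b$, because the extensions have compact support. Since $|b'|\le C/w$ and $a\le w$, the evolution map is $C$-Lipschitz after the same cutoff as before.

The sets $\{b_i=1\}$ cover the time axis with overlaps of length $3w/4$. Glue the functions $\Sigma$ of the two halves by a partition of unity subordinate to these sets. Its derivatives are $O(1/w)$, and $\delta_0=a/M\le w$. Subtracting $\delta_0\Sigma e_1$ from the evolution map therefore gives a $C$-Lipschitz $F$ satisfying (25).

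Now $N\le C\Pi w/h$ and $m\le Cn$. If $\Lambda=1/h$, part 1 of Lemma 2 applies. Otherwise $Na^2+\log m\le C\Pi\Lambda$, and part 2 applies. Since $\delta_0\asymp\delta/\log(e\Lambda)$, (26) completes the proof. ∎
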